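# The price of choosing a smoothing parameter in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G05, 62C20, 45Q05

**Keywords:** Spektor–Lord–Willis problem; Poisson inverse problem; oracle inequality; minimax regret; hard thresholding

**Abstract.** In the Spektor–Lord–Willis problem, the intensity of sphere radii is unfolded from chords observed in an experiment of size $n$. Given $M$ arbitrary estimators computed from these chords, we ask how closely a rule with no further data can approach the estimator whose $L^2$ error is smallest for the sample at hand. We work on Besov balls $B_{\sigma pq}$ with $p>2$ and $\sigma>1/p$, with no extra condition at radius zero. The minimax excess error is negligible relative to the minimax risk if and only if $\log M=o(n^{1/(4\sigma+6)})$. We find its exact order for all $M$ when $p\le3$ or $\sigma>4$, and give upper and lower bounds in general. For the weaker benchmark of the smallest risk, we find the order throughout this Besov range, up to a logarithmic factor on one critical curve. The two prices can differ by a power of $n$ already for $M=2$. As an application, a randomized choice of the hard threshold asymptotically matches the best threshold for the observed sample, adaptively over a compact range of $\sigma$. The rules come from a minimax argument, and no efficient algorithm is claimed.

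## 1. Introduction

Spheres are scattered in an opaque medium according to a homogeneous Poisson process. Their radii lie in $[0,1]$ and have intensity $f$ per unit volume. A linear probe records the half-lengths of the chords that it cuts. These form a Poisson process $N$ on $(0,1)$ with intensity

$$2nuF(u),\qquad F(u)=\int_u^1f(x)\,dx, \tag{1}$$

where $n$ measures the size of the experiment. Recovering $f$ from $N$ is the Spektor–Lord–Willis (SLW) problem. It arises in the study of air voids in concrete and of grains in metals and sintered materials; see the references in [5].

Dudek and Szkutnik [9] constructed a rate minimax spectral estimator, and kernel estimators were studied in [6]. Ćmiel obtained the rate $n^{-2\sigma/(2\sigma+3)}$ over Besov balls by wavelet shrinkage, first above a detection radius [4] and then under additional conditions near zero [5].

The adaptive estimator in [5] contains a threshold constant $T$. That paper selects $T$ by empirical risk minimization. It then compares the result, by simulation, with the value of $T$ that minimizes the true error for the same sample. This comparison raises a question that is left without theory there: can any rule that sees only the data do as well as the best parameter for those data?

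The general results known to us need structure that is missing here. Aggregation theory [14,19] assumes that the candidates are built from a separate sample, which changes the estimators being compared. Without sample splitting, sharp oracle inequalities are available in Gaussian noise for projection and affine estimators [13,7,2,15], and oracle inequalities for Lipschitz estimators are given in [3]. The closest result is due to Bellec [2], who matches the smallest realized error of $M$ affine estimators at a cost of order $\log M$. Threshold constants for directly observed Poisson processes are calibrated in [18]. Hard thresholding is discontinuous, however, and (1) is ill-posed and degenerates at the origin.

In this paper we make no assumption on the candidates. On Besov balls with $p>2$ and $\sigma>1/p$, the effective number of unknown parameters is $D=n^{1/(2\sigma+3)}$. Theorem 1 shows that tuning every family of $M$ estimators is asymptotically free precisely when $\log M=o(\sqrt D)$. When $p\le3$ or $\sigma>4$, it gives the exact order of the price:

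$$n^{-\frac{2\sigma}{2\sigma+3}}\min\Big\{1,\frac{\log^2M}{D}\Big\}^{\frac{3\nu}{2\sigma+3+\nu}},\qquad \nu=1-\frac2p .$$

The last exponent comes from the smallest spheres. They leave the minimax rate unchanged, but in this range they determine the cost of tuning. Theorem 1 also shows that matching the best realized error can be polynomially harder than matching the best risk. Theorem 2 removes the need to know $\sigma$, and Section 5 applies it to hard thresholds.

The upper bounds rest on an inequality for the value of side information in the SLW experiment (Lemma 3). Centering with one half of the sample is an idea related to sample amplification [1]. The lower bounds use the classical square-root window of random codes near channel capacity; see [16].

## 2. Reproducing formula and side information

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\infty)$. For a random variable $X$, we put $\|X\|_\mu=(\mathbf E|X|^\mu)^{1/\mu}$. Throughout, $L=\log M$, all intensities satisfy $0\le f\le A_0$, and $f=0$ on $[1,\infty)$. Constants $c,C>0$ do not depend on $n$, $M$, $\mu$ or the prior.

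A *test function* is a $C^1$ function with compact support in $(0,\infty)$. For such a function put $[\varphi]^2=\int\varphi'(u)^2u^{-1}du$. Integration by parts gives

$$\langle\varphi,f\rangle=\int\varphi'(u)F(u)\,du. \tag{2}$$

For wavelets, this is the wavelet–vaguelette formula of [8,4,5].

Split $N=N_1+N_2$ by tossing a fair coin for each point. Given $f$, the halves are independent Poisson processes with intensity $nuF(u)$. By (2), $\hat\varphi=n^{-1}\int\varphi'(u)u^{-1}dN_1(u)$ is unbiased for $\langle\varphi,f\rangle$. Bernstein's inequality for Poisson integrals [17] gives, for $\mu\ge2$,

$$\|\hat\varphi-\langle\varphi,f\rangle\|_\mu\le C\mu\Big(n^{-1/2}[\varphi]+n^{-1}\sup_u|\varphi'(u)/u|\Big). \tag{3}$$

All priors below have finite support. Under a prior, put $\bar f=\mathbf E[f\mid N]$. For a random element $V$, put

$$\bar f_V=\mathbf E[f\mid N,V],\qquad \Delta_V=\bar f_V-\bar f,$$

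and define $\bar F$ and $\bar F_V$ in the same way. Thus $\mathbf E\|\Delta_V\|^2$ is the decrease in Bayes risk obtained by learning $V$.

**Lemma 1.** *Let $\hat f_1,\dots,\hat f_M$ be estimators, and let $B=B(f,N)\in\{1,\dots,M\}$ be measurable in $N$. Suppose that $\mathrm{pen}:\mathcal F\to[0,\infty)$ satisfies $\mathbf E\|\Delta_B\|^2\le\mathbf E\,\mathrm{pen}(f)$ for every prior on a class $\mathcal F$. Then there are convex weights $w_m(N)$ such that $\tilde f=\sum_mw_m\hat f_m$ satisfies*

$$\mathbf E_f\|\tilde f-f\|^2\le\mathbf E_f\|\hat f_B-f\|^2+\mathrm{pen}(f),\qquad f\in\mathcal F.$$

*For each $\eta>0$ there is also a randomized index $\hat m$, based on $N$, such that*

$$\mathbf E_f\|\hat f_{\hat m}-f\|^2\le(1+\eta)\mathbf E_f\|\hat f_B-f\|^2+(2+\eta^{-1})\,\mathrm{pen}(f),\qquad f\in\mathcal F.$$

**Proof.** We may discard all $f$ for which the right-hand sides are infinite. Fix a prior and take $w_m=\mathbf P(B=m\mid N)$. Put $X=\mathbf E\|\hat f_B-\bar f_B\|^2$ and $Y=\mathbf E\|\bar f_B-f\|^2$. Then

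$$\mathbf E\|\hat f_B-f\|^2=X+Y,\qquad \mathbf E\|\bar f-f\|^2=Y+\mathbf E\|\Delta_B\|^2.$$

Since $\tilde f-\bar f=\mathbf E[\hat f_B-\bar f_B\mid N]$, we have $\mathbf E\|\tilde f-\bar f\|^2\le X$. If $\hat m$ is drawn from $w$, then

$$\mathbf E\|\hat f_{\hat m}-\bar f\|^2=\mathbf E\|\hat f_B-\bar f\|^2\le(1+\eta)X+(1+\eta^{-1})\mathbf E\|\Delta_B\|^2.$$

Adding $\mathbf E\|\bar f-f\|^2$ proves both assertions on average over the prior.

All laws of $N$ are dominated by the law $P_*$ of the unit-rate Poisson process on $(0,1)$. The weight functions form a weakly compact convex subset of $L^2(P_*;\mathbb R^M)$. In either assertion, the risk at $f$ is convex in $w$ and lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. It therefore suffices to meet finitely many constraints.

Let $t$ be the vector of their right-hand sides. Let $U$ be the set of finite vectors that dominate an attainable risk vector. This set is closed, convex and contained in the nonnegative orthant. If $t\notin U$, separation gives $\pi\ge0$ with $\inf_{z\in U}\pi\cdot z>\pi\cdot t$. A small perturbation makes $\pi$ strictly positive and preserves this inequality. After normalization, this contradicts the first part of the proof. □

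Let $\ell(x,y)=x\log(x/y)-x+y$, with $\ell(0,y)=y$.

**Lemma 2.** *For every prior, every $V$, every $u\in(0,1)$ and every $\mu\ge2$,*

$$\|\ell(F(u),\bar F_V(u))\|_\mu\le C\mu^2(nu)^{-1/2}.$$

**Proof.** Put $h=(nu)^{-1/2}$ and $\check F=N([u,u+h])/(n(2uh+h^2))$. Given $f$, the mean of $\check F$ is within $A_0h$ of $F(u)$. By Chernoff's bound, a Poisson variable $X$ satisfies $\mathbf P(|\sqrt X-\sqrt{\mathbf EX}|>t)\le2e^{-t^2}$. Omitting the argument $u$, we obtain

$$\big\|\sqrt{\check F}-\sqrt F\big\|_{4\mu}\le C\sqrt\mu\,(nu)^{-1/4}.$$

The triangle inequality in conditional $L^2$ gives

$$\big(\sqrt{\bar F_V}-\sqrt{\check F}\big)^2\le\mathbf E\big[(\sqrt F-\sqrt{\check F})^2\mid N,V\big].$$

Hence $\sqrt F-\sqrt{\bar F_V}$ obeys the same moment bound, with a larger constant. The conditional Markov inequality gives $\mathbf P(F>t\bar F_V)\le1/t$. The claim follows from

$$\ell(x,y)\le C(\sqrt x-\sqrt y)^2\big(1+\log_+(x/y)\big)$$

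and the Cauchy–Schwarz inequality. □

Draw $f^\circ$ from the posterior distribution given $N_1$, using independent randomness, and put $e=f-f^\circ$. The pairs $(f,N_1)$ and $(f^\circ,N_1)$ have the same law.

Call $V$ *external* if, given $f$, it has a density $\chi(\cdot\mid f)$ with respect to a fixed measure and is independent of $(N_1,N_2,f^\circ)$. For such a $V$, define

$$J=\log\frac{\chi(V\mid f)}{\chi(V\mid N)},$$

where $\chi(\cdot\mid N)$ is the posterior mixture of these densities. If $V$ is a function of $f$ with at most $M$ values, then $J\ge0$ and $\mathbf P(J>L+t)\le e^{-t}$. In that case

$$\|J\|_\mu\le L+\mu. \tag{4}$$

For external $V$ we have $\mathbf E[\Delta_V\mid N,f^\circ]=0$. Consequently, for every orthogonal projection $\Pi$,

$$\mathbf E\|\Pi\Delta_V\|^2=\mathbf E\langle\Pi f,\Delta_V\rangle=\mathbf E\langle\Pi e,\Delta_V\rangle. \tag{5}$$

**Lemma 3.** *Let $V$ be external, and let $\varphi$ be a test function determined by $(f,f^\circ)$. If $\mu\ge2$ and $1/\mu+1/\mu'=1$, then*

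$$|\mathbf E\langle\varphi,\Delta_V\rangle|\le Cn^{-1/2}\big(\|J\|_\mu+\mu^2\big)\,\big\|[\varphi]\big\|_{\mu'}.$$

**Proof.** We may assume that $\|J\|_\mu<\infty$. We apply (2) and the identity

$$\bar F_V-\bar F=F\log(\bar F_V/\bar F)+\ell(F,\bar F_V)-\ell(F,\bar F), \tag{6}$$

where the first term on the right is zero if $F=0$. By the Cauchy–Schwarz, Hölder and Minkowski inequalities and Lemma 2,

$$\mathbf E\int|\varphi'|\,\ell(F,\bar F_V)\,du\le\big\|[\varphi]\big\|_{\mu'}\Big(\int_0^1u\,\|\ell(F,\bar F_V)\|_\mu^2\,du\Big)^{1/2}\le C\mu^2n^{-1/2}\big\|[\varphi]\big\|_{\mu'}.$$

The last term of (6) has the same bound.

Adding a point at $u$ multiplies the likelihood of $f$ by a factor proportional to $F(u)$. Regard $J$ as a function of $N$, with $(f,V)$ fixed. Wherever $F(u)>0$, Bayes' formula gives

$$\log\frac{\bar F_V(u)}{\bar F(u)}=J(N)-J(N+\delta_u).$$

Condition on $(f,f^\circ,V,N_1)$. The Mecke formula [12, Theorem 4.1] states that

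$$\mathbf E\int H(u,N_2)\,dN_2(u)=\mathbf E\int H(u,N_2+\delta_u)\,nuF(u)\,du.$$

It yields

$$\mathbf E\int\varphi'F\log\frac{\bar F_V}{\bar F}\,du=-\mathbf E[JZ],\qquad Z=\int\frac{\varphi'(u)}{nu}\,dN_2(u)-\int\varphi'F\,du.$$

Absolute integrability follows from the same formula applied to absolute values. Conditionally, $Z$ is centered with variance at most $A_0[\varphi]^2/n$. Since $\mu'\le2$, we get $\|Z\|_{\mu'}\le Cn^{-1/2}\|[\varphi]\|_{\mu'}$. Hölder's inequality completes the proof. □

## 3. Minimax price

Let $\phi$ and $\psi$ be compactly supported Daubechies father and mother wavelets of class $C^R$, where $R>\sigma$ is an integer. The Besov ball $B_{\sigma pq}(A)$ consists of the functions on $\mathbb R$ whose wavelet coefficients satisfy

$$\|\alpha_{0\cdot}\|_{l_p}+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\beta_{j\cdot}\|_{l_p}\big)_{j\ge0}\Big\|_{l_q}\le A.$$

Let $\mathcal F=\mathcal F_{\sigma pq}(A)$ consist of those restrictions of such functions to $[0,\infty)$ that are nonnegative and vanish on $[1,\infty)$. For $\sigma>1/p$, this class is uniformly bounded. Define

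$$P^{\rm loss}=\sup_{\hat f_1,\dots,\hat f_M}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\Big\{\mathbf E_f\|\tilde f-f\|^2-\mathbf E_f\min_m\|\hat f_m-f\|^2\Big\}.$$

All estimators in this definition use the same process $N$. Define $P^{\rm risk}$ in the same way, with the benchmark $\min_m\mathbf E_f\|\hat f_m-f\|^2$. Functions $f$ with an infinite benchmark are omitted. Clearly $P^{\rm risk}\le P^{\rm loss}$.

Put

$$D=n^{\frac1{2\sigma+3}},\qquad r_n=D^{-2\sigma},\qquad\tau=\min\{1,L^2/D\},$$

$$\nu=1-\frac2p,\qquad a=\frac{3\nu}{2\sigma+3+\nu},\qquad b=\frac\sigma{\sigma+1},\qquad\kappa=\min(a,b).$$

We have $\kappa\le1/2$, with equality only if $a=b$. Let $\Gamma_\theta=1$ if exactly one of $a,b,\theta$ equals their minimum, and let $\Gamma_\theta=(1+\log(1/\tau))^2$ otherwise.

**Theorem 1.** *Let $2<p\le\infty$, $1\le q\le\infty$, $\sigma>1/p$ and $A>0$. For all $n\ge1$ and $M\ge2$,*

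$$c\,r_n\max\{\tau^\kappa,D^{-1/3}\}\le P^{\rm loss}\le C\,r_n\tau^{\min(\kappa,1/4)}\,\Gamma_{1/4}, \tag{7}$$

$$c\,r_n\tau^\kappa\le P^{\rm risk}\le C\,r_n\tau^\kappa\,\Gamma_{1/2}. \tag{8}$$

*The upper bounds are achieved by data-dependent convex combinations of the candidates. In particular:*

1. *Each price is $o(r_n)$ if and only if $\log M=o(n^{1/(4\sigma+6)})$.*
2. *If $a\ne b$, then $P^{\rm risk}\asymp r_n\tau^\kappa$. If also $\kappa<1/4$, then $P^{\rm loss}\asymp r_n\tau^\kappa$. Both conditions hold, with $\kappa=a$, when $p\le3$ or $\sigma>4$.*
3. *If $\kappa>1/3$ and $M$ is fixed, then $P^{\rm loss}/P^{\rm risk}$ grows at least as a positive power of $n$. This happens for $p=\infty$ and $1/2<\sigma<5/2$.*

For $\kappa>1/4$, the bounds in (7) do not match. The proof uses two further lemmas.

**Lemma 4.** *There are absolute constants $c,d_0$ with the following property. Let $d\ge d_0$, and observe $X\sim P_\omega=\bigotimes_{k=1}^dP_{k,\omega_k}$, where $\omega\in\{-1,1\}^d$. Suppose that*

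$$\int\big(\sqrt{dP_{k,1}}-\sqrt{dP_{k,-1}}\big)^2\le\eta\le1/64\quad\text{for all }k.$$

*For estimating $\omega$ under squared Euclidean loss, the two prices satisfy*

$$\text{(i)}\quad P^{\rm risk}\ge cd\min\{1,L/\sqrt{1+d\eta}\},\qquad\qquad\text{(ii)}\quad P^{\rm loss}\ge cd^{2/3}.$$

**Proof.** Let $Q$ be the uniform mixture of the $P_\omega$, and put $\Lambda(\omega)=(dP_\omega/dQ)(X)$. Then $\Lambda(\omega)=\prod_k(1+\omega_kt_k)$, where $t_k$ depends only on $X_k$ and $\mathbf E_Qt_k^2\le\eta$.

Let the true $\omega$ be uniform, and write $\Lambda_*$ for its likelihood ratio. The inequalities $\log x\le x-1$ and $x\log^2x\le(x-1)^2$ give

$$0\le I:=\mathbf E\log\Lambda_*\le d\eta,\qquad\operatorname{Var}\log\Lambda_*\le d\eta. \tag{9}$$

Put $s=\sqrt{1+d\eta}$. A *codebook* of size $K$ consists of $K$ independent uniform words, with the uniform prior on their indices. By Hoeffding's inequality,

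$$\mathbf P(\text{another codeword differs from the true one in fewer than }d/4\text{ places})\le Ke^{-d/8}. \tag{10}$$

*(i)* Let $\mathcal B(K)$ be the Bayes risk averaged over codebooks. The decoder that looks for a unique word with $\Lambda>Ke^\gamma$ has error probability at most

$$\mathbf P(\Lambda_*\le Ke^\gamma)+e^{-\gamma}.$$

By a change of measure to $Q$, every randomized decoder is correct with probability at most

$$\mathbf P(\Lambda_*>Ke^{-\gamma})+e^{-\gamma}.$$

Take $\gamma=20s$ and use (9). If $\log K\le I-40s$, the first decoder errs with probability at most $1/200$, so $\mathcal B(K)\le d/50$. Also $\mathcal B(1)=0$.

If $I+40s\le\log K\le d/16$, a posterior draw has the correct index with probability at most $1/200$. Its expected squared distance from the truth is $2\mathcal B(K)$. Hence (10) gives $\mathcal B(K)\ge d/3$.

Choose an integer $2\le M'\le M$ such that $L'=\log M'$ satisfies $c\min(L,d)\le L'\le d/64$. Put

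$$k_-=\lfloor(I-40s)_+/L'\rfloor,\qquad k_+=\lceil(I+40s)/L'\rceil.$$

For $d_0$ large, $k_+L'\le d/16$. By telescoping, some $k\in(k_-,k_+]$ satisfies

$$\mathcal B(M'^k)-\mathcal B(M'^{k-1})\ge\frac{d/4}{80s/L'+2}\ge cd\min(1,L/s).$$

Divide a codebook of size $M'^k$ into $M'$ equal groups, and use the Bayes estimators of the groups as candidates. Averaged over the prior, the regret of any estimator is at least the Bayes risk of the whole codebook minus the mean Bayes risk of the groups. For some codebook, this is at least the displayed difference.

*(ii)* We first work with a block of $l$ coordinates, where $l$ is large, and use the preceding notation with $l$ in place of $d$. Let

$$U=2^{-l}\sum_\omega\Lambda(\omega)\mathbf 1\{\Lambda(\omega)\le\Lambda_*\}.$$

This is the conditional distribution function of $\Lambda_*$ given $X$, evaluated at $\Lambda_*$. Thus $\mathbf P(U<1/2)\le1/2$. Also $\mathbf P(\Lambda_*<1/64)\le1/64$ and $\mathbf P(|\log\Lambda_*-I|>4s)\le1/16$. By the pigeonhole principle, there is a power of two $K$, with $1\le K\le128e^{I+4s}\le e^{l/16}$, such that

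$$\mathbf P\big(U\ge1/2,\ 64\Lambda_*\le K<128\Lambda_*\big)\ge c/\sqrt l. \tag{11}$$

Add $K$ independent codewords to the true one, and let $W$ be the sum of their likelihood ratios. Condition on the true word and on $X$, within the event in (11). The mean of $W$ is $K$, so $W>4K$ has probability at most $1/4$. The sum of those terms of $W$ that do not exceed $\Lambda_*$ has mean at least $K/2$ and variance at most $K\Lambda_*$. Hence $W<K/4$ also has probability at most $1/4$.

With conditional probability at least $1/2$, the posterior weight of the true word therefore lies in $[1/513,1/17]$. Let $\bar\omega$ be the posterior mean. Outside the event in (10), the true word then satisfies

$$\omega\cdot(\omega-\bar\omega)\ge\tfrac{16}{17}\cdot\tfrac l2,$$

so $|\omega-\bar\omega|^2\ge l/5$. The event in (10) has probability at most $e^{-l/16}$. Consequently, there is a fixed codebook $(\omega^j)$ for which the statistic

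$$G(X)=\max_j\mathbf P(j\mid X)\,|\omega^j-\bar\omega|^2$$

is at least $cl$ with probability at least $c/\sqrt l$.

Now take $l=\lfloor(d/2)^{2/3}\rfloor$. Place independent priors of this kind on $\lceil\sqrt l\rceil$ disjoint blocks, and fix the remaining coordinates. With probability bounded away from zero, some block has $G\ge cl$.

Let the first candidate be the posterior mean. To obtain the second, find the block with the largest $G$ and replace the posterior mean there by the codeword attaining $G$. If that word is true, the second candidate has a loss smaller by $|\omega^j-\bar\omega|^2$. Thus the expected smaller loss lies below the Bayes risk by at least $\mathbf E\max_{\rm blocks}G\ge cl$. No single estimator has average risk below the Bayes risk, which proves (ii). □

We next localize in space and frequency. For $i\ge1$, put $x=2^{-i}$ and $j_i=i+j_0$. Here $j_0$ is a fixed integer such that wavelet supports at level $j_i$ have length at most $x/2$.

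For $j\ge j_i$, take the $\psi_{jk}$ whose supports meet $[x,2x]$. When $j=j_i$, also take the $\phi_{jk}$ with this property. Let $\Pi_{ij}$ be the orthogonal projection onto their span. This block has at most $Cx2^j$ elements, all supported in $[x/2,5x/2]$. For $g$ supported in $[0,1]$, completeness and bounded overlap of the supports give

$$\|g\|^2\le\sum_{i,j}\|\Pi_{ij}g\|^2,\qquad[\Pi_{ij}g]^2\le Cn\,v_{ij}\|\Pi_{ij}g\|^2,\qquad v_{ij}=\frac{2^{2j}}{nx}. \tag{12}$$

Put

$$u_*=n^{-1/(2\sigma+3+\nu)},\qquad r_{ij}=\min\{2^{3j}/n,\ x^\nu2^{-2j\sigma}\}.$$

**Lemma 5.** *Suppose that $(f^\circ,N_1)$ has the same law as $(f,N_1)$. Put $e=f-f^\circ$ and $\mathcal E=\{f,f^\circ\in\mathcal F\}$. For $\mu\ge1$,*

$$\big\|\mathbf 1_{\mathcal E}\|\Pi_{ij}e\|^2\big\|_\mu\le C\mu^2r_{ij}\quad(x\ge u_*),\qquad\Big\|\mathbf 1_{\mathcal E}\sum_{x<u_*}\sum_j\|\Pi_{ij}e\|^2\Big\|_\mu\le C\mu^2r_n\tau^a. \tag{13}$$

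*Moreover, for $\theta\in\{1/4,1/2\}$,*

$$\sum_{x\ge u_*}\sum_jr_{ij}\min\Big\{1,\Big(\frac{L^2v_{ij}}{r_{ij}}\Big)^\theta\Big\}\le Cr_n\tau^{\min(\kappa,\theta)}\Gamma_\theta. \tag{14}$$

**Proof.** Compare both $\langle\varphi,f\rangle$ and $\langle\varphi,f^\circ\rangle$ with $\hat\varphi$. This shows that $\langle\varphi,e\rangle$ obeys twice the moment bound (3).

If $2^{3j}\le Cn$, that bound is at most $C\mu\sqrt{v_{ij}}$ for each element of the block. Summing gives the first inequality of (13) with $2^{3j}/n$ in place of $r_{ij}$. For $j>j_i$, the Besov constraint and Hölder's inequality give $\|\Pi_{ij}e\|^2\le Cx^\nu2^{-2j\sigma}$ on $\mathcal E$. For $j=j_i$ and $x\ge u_*$, we have $2^{3j}/n\le Cx^\nu2^{-2j\sigma}$. Together, these estimates prove the first inequality.

For the second, take a smooth $K$ supported in $(1,2)$, with integral one and vanishing moments of orders $1,\dots,R$. Put $K_u(t)=u_*^{-1}K((t-u)/u_*)$. The embedding $B_{\sigma pq}\subset B_{\sigma-1/p,\infty,\infty}$ (see [11]) gives

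$$|f(u)-\langle K_u,f\rangle|\le Cu_*^{\sigma-1/p},\qquad f\in\mathcal F,\ u\ge0.$$

Also $[K_u]\le Cu_*^{-2}$ and $\sup_t|K_u'(t)/t|\le Cu_*^{-3}$. Hence (3) yields $\|\mathbf 1_{\mathcal E}e(u)\|_{2\mu}\le C\mu u_*^{\sigma-1/p}$. By Bessel's inequality, the sum in (13) is at most $C\int_0^{3u_*}e^2$. It remains to note that $u_*^{2\sigma+\nu}=r_nD^{-a}\le Cr_n\tau^a$.

For (14), write

$$2^j=tDx^{\nu/(2\sigma+3)},\qquad y=x^{1+\nu/(2\sigma+3)},\qquad z=\min(t,t^{-2\sigma-2}).$$

Then $r_{ij}/v_{ij}=Dyz$ and $r_{ij}=r_ny^a\min(t^3,t^{-2\sigma})\le r_ny^az^b$. The variable $y$ runs through a geometric sequence in $(0,1]$. For each $y$, the variable $z$ runs through at most two such sequences. We must bound

$$\sum y^az^b\min\{1,(\tau/(yz))^\theta\}.$$

Rounding $y$ and $z$ to powers of two changes only the constant, so we may sum in either order.

If $\theta<\min(a,b)$, use the second entry of the minimum and sum the geometric series. If $a<\min(b,\theta)$, summation over $y$ gives at most $Cz^b(\tau/z)^a$, and summation over $z$ gives $C\tau^a$. The case $b<\min(a,\theta)$ is symmetric.

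In every case, including ties, put $\kappa'=\min(a,b,\theta)$ and $\epsilon=\kappa'/(1+\log(1/\tau))$. The sum is at most

$$\tau^{\kappa'-\epsilon}\sum(yz)^\epsilon\le C\tau^{\kappa'}(1+\log(1/\tau))^2. \tag{15}$$

This proves (14). □

**Proof of Theorem 1.** *Lower bounds.* Fix $f_0\in\mathcal F_{\sigma pq}(A/2)$ that equals a positive constant on $[0,3/4]$. Let $x\le1/4$ and $h=2^{-j}$ satisfy

$$h\le x/C_0,\qquad nx^\nu h^{2\sigma+3}\le1,$$

where $C_0$ is large. Choose $d\asymp x/h$ wavelets $\psi_{jk}$ with disjoint supports in $[x,2x]$, with $d\ge d_0$. Put

$$f_\omega=f_0+\delta\sum_k\omega_k\psi_{jk},\qquad\delta=c_0h^{\sigma+1/2}x^{-1/p}.$$

For small $c_0$, every $f_\omega$ belongs to $\mathcal F$, and $F_\omega\ge c$ on $[0,1/2]$.

Since $\int\psi=0$, changing $\omega_k$ changes $F_\omega$ only on the support of $\psi_{jk}$, and by at most $C\delta h^{1/2}$. Apart from an independent ancillary part, the experiment therefore has the product form of Lemma 4. The squared Hellinger distance between Poisson laws is at most that between their intensities. We may thus take

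$$\eta=Cnxh^2\delta^2=Cc_0^2nx^\nu h^{2\sigma+3}\le1/64.$$

Project any estimator onto the affine span of the $f_\omega$. Lemma 4(i) gives

$$P^{\rm risk}\ge c\,x^\nu h^{2\sigma}\min\big\{1,\ L\,(nx^{1+\nu}h^{2\sigma+2})^{-1/2}\big\}. \tag{16}$$

We make two choices, each with a sufficiently small constant in $h$:

$$x=\tfrac14,\quad h\asymp D^{-1}\tau^{\frac1{2\sigma+2}};\qquad\qquad x=\tfrac14\tau^{\frac{2\sigma+3}{2\sigma+3+\nu}},\quad h\asymp D^{-1}\tau^{-\frac\nu{2\sigma+3+\nu}}.$$

Both are admissible, since $D\tau\ge(\log2)^2$. In both cases $nx^{1+\nu}h^{2\sigma+2}\asymp D\tau\le L^2$. The resulting bounds are $cr_n\tau^b$ and $cr_n\tau^a$, respectively.

Finally, take $x=1/4$ and $h\asymp1/D$. Lemma 4(ii) gives $P^{\rm loss}\ge c\delta^2d^{2/3}\asymp r_nD^{-1/3}$.

*Upper bounds.* Fix a prior on $\mathcal F$, and let $B$ be the smallest index attaining the relevant benchmark. By Lemma 1 and (12), it suffices to bound $\sum\mathbf E\|\Pi_{ij}\Delta_B\|^2$. For every block,

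$$\mathbf E\|\Pi_{ij}\Delta_B\|^2\le\mathbf E\|\Pi_{ij}(f-\bar f)\|^2\le\mathbf E\|\Pi_{ij}e\|^2. \tag{17}$$

By (13), the blocks with $x<u_*$ contribute at most $Cr_n\tau^a$. Fix any other block, and abbreviate $\Pi=\Pi_{ij}$, $v=v_{ij}$ and $r=r_{ij}$. By (5), (12), (13) and Lemma 3 with $\varphi=\Pi e$, every external $V$ satisfies

$$\mathbf E\|\Pi\Delta_V\|^2\le C(1+\|J\|_2)\sqrt{vr}. \tag{18}$$

For the risk benchmark, $B$ is a function of $f$ and hence external. From (4), (17) and (18),

$$\mathbf E\|\Pi\Delta_B\|^2\le Cr\min\{1,(L^2v/r)^{1/2}\}.$$

Summation using (14) proves (8).

For the loss benchmark, $B$ also depends on $N$, so (18) does not apply to it. We compare $B$ with the external observation

$$V_\lambda=\sqrt\lambda\,\Pi f+\xi,$$

where $\xi$ is an independent standard Gaussian vector in the range of $\Pi$. Let $Q(\lambda)$ be the Bayes risk for estimating $\Pi f$ from $(N,V_\lambda)$. Let $Q_B(\lambda)$ be the corresponding risk when $B$ is also known. Both functions are nonincreasing.

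The I–MMSE formula [10] states that the derivative in $\lambda$ of the mutual information in this Gaussian channel is half the Bayes risk. Apply it conditionally on $N$ and on $(N,B)$, and subtract:

$$\frac12\int_0^\lambda\big(Q(t)-Q_B(t)\big)\,dt=I(B;V_\lambda\mid N)\le L.$$

By monotonicity,

$$Q(\lambda)-Q_B(0)\le2L/\lambda. \tag{19}$$

Next, let $f^*$ be a posterior draw given $N$. For $V=V_\lambda$, Jensen's inequality gives

$$J\le\frac\lambda2\,\mathbf E\big[\|\Pi(f-f^*)\|^2\mid f,N\big]+\sqrt\lambda\,\langle\xi,\Pi(f-\bar f)\rangle.$$

Lemma 5 applies to $f^*$ as well as to $f^\circ$. Also $\mathbf E\exp(-J)\le1$, which controls the negative part of $J$. Therefore $\|J\|_2\le C(1+\lambda r)$, and (18) gives

$$Q(0)-Q(\lambda)\le C(1+\lambda r)\sqrt{vr}.$$

Adding (19), we obtain

$$\mathbf E\|\Pi\Delta_B\|^2=Q(0)-Q_B(0)\le C(1+\lambda r)\sqrt{vr}+2L/\lambda.$$

If $r>L^2v$, choose $\lambda r=(L^2r/v)^{1/4}$, which is at least $\log2$. Otherwise use (17). In both cases,

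$$\mathbf E\|\Pi\Delta_B\|^2\le Cr\min\{1,(L^2v/r)^{1/4}\}.$$

Summation using (14) proves (7).

The three consequences follow from (7) and (8). For the second, note that $a<1/4$ is equivalent to $11\nu<2\sigma+3$. Hence $a<1/4<b$ whenever $p\le3$ or $\sigma>4$. □

**Remark 1.** The minimax risk on $\mathcal F$ has order $r_n$. It is at least $P^{\rm risk}$ for every $M$, which gives the lower bound. For the upper bound, use $\widehat{K_u}$ on the dyadic intervals with $x<u_*$. On the other intervals, estimate the blocks with $j=j_i$ or $2^{3j}/n\le x^\nu2^{-2j\sigma}$, and discard the rest. The proof of Lemma 5 bounds the risk by $Cr_n$.

**Remark 2.** Suppose that the error is measured only on $[\varepsilon,1]$, with $0<\varepsilon\le1/4$ fixed. Only finitely many values of $i$ then occur, and $a$ disappears from the upper bounds. Applying (16) also with $x=1/4$ and $h\asymp1/D$ gives

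$$P^{\rm risk}\asymp r_n\tau^{\min(b,1/2)}\qquad(\sigma\ne1).$$

Thus, when $a<\min(b,1/2)$ and $M$ is fixed, ignoring small radii lowers this price by a power of $n$.

## 4. Adaptive rule

The weights in Theorem 1 depend on $\sigma$. We now remove this dependence. Fix $p>2$, $q$, $A$ and $1/p<\sigma_0<\sigma_1<R$. Write $\mathcal F_\sigma=\mathcal F_{\sigma pq}(A)$ and

$$\rho_\sigma=r_n\tau^{\min(\kappa,1/4)},$$

with all quantities evaluated at $\sigma$.

**Theorem 2.** *Let $n\ge8$ and $M\ge2$. For any estimators $\hat f_1,\dots,\hat f_M$, there is a data-dependent convex combination $\tilde f$ such that, simultaneously for all $\sigma\in[\sigma_0,\sigma_1]$ and $f\in\mathcal F_\sigma$,*

$$\mathbf E_f\|\tilde f-f\|^2\le\mathbf E_f\min_m\|\hat f_m-f\|^2+C(\log n)^6\rho_\sigma.$$

*For every $\eta\in(0,1]$, there is also a randomized index $\hat m$ such that, for the same $\sigma$ and $f$,*

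$$\mathbf E_f\|\hat f_{\hat m}-f\|^2\le(1+\eta)\,\mathbf E_f\min_m\|\hat f_m-f\|^2+C\eta^{-1}(\log n)^6\rho_\sigma.$$

**Proof of Theorem 2.** Put $\mu=\log n$. Take a grid in $[\sigma_0,\sigma_1]$ that contains the endpoints and has mesh at most $1/\mu$ and $O(\mu)$ points. For $f\in\mathcal F_{\sigma_0}$, let $S=S(f)$ minimize $\rho_\sigma$ over the grid points with $f\in\mathcal F_\sigma$.

The classes decrease in $\sigma$, and $\log\rho_\sigma$ is Lipschitz with constant $C\mu$. Hence $\rho_{S(f)}\le C\rho_\sigma$ whenever $f\in\mathcal F_\sigma$. Let $B$ be the index with the smallest realized error. By Lemma 1, it suffices to prove

$$\mathbf E\|\Delta_B\|^2\le C\mu^6\,\mathbf E\rho_S \tag{20}$$

for every prior on $\mathcal F_{\sigma_0}$.

Revealing $S$ first gives

$$\mathbf E\|\Delta_B\|^2\le\mathbf E\|\Delta_S\|^2+\mathbf E\|\bar f_{(S,B)}-\bar f_S\|^2.$$

Given $S=\sigma$, the prior is supported in $\mathcal F_\sigma$. The proof of Theorem 1 therefore bounds the last term by $C\mu^2\mathbf E\rho_S$. Here we use (15), whose constant is uniform on $[\sigma_0,\sigma_1]$.

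It remains to bound $\mathbf E\|\Delta_S\|^2$. For one block, put $\Omega=\{\|\Pi e\|^2>v\}$ and $\varphi=\mathbf 1_\Omega\Pi e$. By (5) and Young's inequality,

$$\mathbf E\|\Pi\Delta_S\|^2\le\mathbf E\big[\mathbf 1_{\Omega^c}\|\Pi e\|^2\big]+2\,\mathbf E\langle\varphi,\Delta_S\rangle.$$

The variable $S$ is external and has $O(\mu)$ values. By (4), (12) and Lemma 3, the last term is at most $C\mu^2\|X\|_{\mu'}$, where

$$X=\mathbf 1_\Omega\sqrt v\,\|\Pi e\|\le A_0^2.$$

Since $\mu=\log n$, we have

$$t^{1-1/\mu}\le C(t+n^{-2})\qquad(t\ge0). \tag{21}$$

Thus $\|X\|_{\mu'}\le C(\mathbf EX+n^{-2})$. The event $\Omega$ is empty unless $v\le A_0^2$, which leaves $O(\mu^2)$ blocks. Summing gives

$$\mathbf E\|\Delta_S\|^2\le C\mu^2\,\mathbf E\,\Xi+C\mu^4n^{-2},\qquad\Xi=\sum_{i,j}\min\big\{\|\Pi_{ij}e\|^2,\sqrt{v_{ij}}\,\|\Pi_{ij}e\|\big\}.$$

For a grid point $\sigma$, let $\mathcal E_\sigma=\{\min(S(f),S(f^\circ))=\sigma\}$. On this event, both functions belong to $\mathcal F_\sigma$. They have the same marginal law, so $\mathbf P(\mathcal E_\sigma)\le2\mathbf P(S=\sigma)$.

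Minkowski's inequality, (13) and (15) give $\|\mathbf 1_{\mathcal E_\sigma}\Xi\|_\mu\le C\mu^4\rho_\sigma$. By Hölder's inequality and (21),

$$\mathbf E[\mathbf 1_{\mathcal E_\sigma}\Xi]\le C\mu^4\rho_\sigma\big(\mathbf P(S=\sigma)+n^{-2}\big).$$

Summing over the grid and using $c/n\le\rho_\sigma\le1$ proves (20). □

## 5. Choice of the hard threshold

Let $\tilde f_n^T$ be the hard-threshold estimator of [5, Eq. (14)]. It uses $O(n^{1/2})$ empirical wavelet coefficients and keeps those whose absolute values exceed prescribed multiples of $T$.

**Corollary.** *In the setting of Theorem 2, there are $\gamma>0$ and a randomized choice $\hat T$, based on $N$, such that for all $n\ge8$, $\sigma\in[\sigma_0,\sigma_1]$ and $f\in\mathcal F_\sigma$,*

$$\mathbf E_f\|\tilde f_n^{\hat T}-f\|^2\le(1+n^{-\gamma})\,\mathbf E_f\inf_{T\ge0}\|\tilde f_n^T-f\|^2+Cn^{-\frac{2\sigma}{2\sigma+3}-\gamma}.$$

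*The same holds when a separate threshold is allowed at every resolution level.*

**Proof.** For a given sample, $T\mapsto\tilde f_n^T$ takes $O(n^{1/2})$ values. List them in order of increasing $T$, repeating the last one to obtain a fixed length $M$. The entries of this list are estimators, and their smallest error is the infimum in the statement. With separate thresholds on $O(\log n)$ levels, the same construction has $\log M=O(\log^2n)$.

In both cases $(\log n)^6\rho_\sigma\le Cn^{-2\gamma}r_n$ for some $\gamma>0$, uniformly in $\sigma$. Apply Theorem 2 with $\eta=n^{-\gamma}$. □

The benchmark used in the simulations of [5] is therefore attainable on these classes, up to a factor tending to one and a remainder polynomially smaller than the minimax risk. The corollary makes no claim about the particular empirical risk criterion used there. Our rule solves the infinite-dimensional convex problem in Lemma 1, and we do not know how to compute it efficiently. The exact order of $P^{\rm loss}$ for $\kappa>1/4$ also remains open.
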